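\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unlearning Graph Classifiers:\\ A Short Proof of the Gradient Residual Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on graph scattering transforms (GSTs) can approximately forget a node by taking one Newton step. The guarantee for this procedure rests on a theorem of Pan, Chien and Milenkovic, which bounds the gradient left after the step. We give a short, self-contained proof of that theorem. First, a one-variable Taylor remainder replaces the perturbation analysis of the Hessian. Second, a one-line induction replaces both an energy estimate and an imported stability theorem for GSTs. The hypotheses are unchanged and the bound improves by a factor of two, after which its leading constant is optimal. The bounds for node removal and batch removal, and the data-dependent bound, follow from the same computation.
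\end{abstract}

\section{Introduction}\label{sec:intro}
When the training examples of a classifier are graphs, a user who withdraws their data changes an example without deleting it. Retraining after each such request is expensive. Pan, Chien and Milenkovic~\cite{pcm} proposed to embed every graph by the Graph Scattering Transform (GST), fit a regularized linear classifier to the embeddings, and answer each request with one Newton step. Their main theorem~\cite[Theorem 4.3]{pcm} bounds the \emph{gradient residual}, which is the gradient of the new training loss at the updated model. If the feature of one node is erased in a graph with $g$ nodes, and there are $n$ training graphs, the residual is $O(1/(ng))$ with explicit constants.

The proof in~\cite{pcm} introduces a second Hessian at an intermediate point of the Newton step and compares it with the first in operator norm. It bounds the size of an embedding by an energy estimate, and the change in an embedding by a stability theorem for spatio-temporal scattering~\cite{pco}. A further matrix argument gives a data-dependent bound.

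\textbf{Our contributions.} We prove the theorem with half the original bound and with no tools beyond calculus and linear algebra. The whole proof, including everything needed about GSTs, is in Appendix~\ref{app:main}. Two observations shorten it. The residual is exactly a linear combination of the embeddings whose coefficients are \emph{scalar} Taylor remainders, so no Hessians have to be compared. Also, a scattering tree is a root joined to smaller scattering trees, so its Lipschitz constant obeys a one-line recursion. Since the transform sends zero to zero, this constant bounds the size of an embedding as well as its change. The data-dependent bound appears, in a stronger form, as an intermediate line of the proof.

\section{Related Works}\label{sec:review}
\textbf{Machine unlearning.} Removal by a Newton step, certified through the gradient residual, is due to Guo et al.~\cite{guo}. The intermediate-Hessian argument also comes from their paper. Warnecke et al.~\cite{warnecke} adapt it to changes of features and labels.

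\textbf{Graph unlearning.} Residual bounds for node classification with linear propagation are given in~\cite{cpm,yiwei}. The closest work to ours is~\cite{pcm}, which contains the only earlier proof of the GST bound that we know. The model, the mechanism and the form of the bounds are taken from it. So is the elementary estimate of the gradient difference in Step~3 of our proof.

\textbf{Newton steps.} The integral remainder and its factor $1/2$ belong to the classical analysis of Newton's method~\cite[Section 9.5.3]{bv}. Working with the scalar prediction of each sample is customary in leave-one-out analysis of generalized linear models; see, for example,~\cite{radmaleki}. Rubinstein and Hopkins~\cite{rh} stress that only the change of the Hessian along the Newton direction matters.

\textbf{Scattering transforms.} Mallat~\cite{mallat} showed that a frame bound and a nonexpansive nonlinearity make a scattering transform Lipschitz. Graph versions include~\cite[Lemma 1]{icg} and~\cite[Theorem 1]{pco}. Our Step~1 is a recursive form of Mallat's argument, and its conclusion is the known inequality that~\cite{pcm} quotes from~\cite{pco}. None of these tools is new. Our contribution is the shorter derivation and the optimal leading constant.

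\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean for vectors and spectral for matrices. For $i\in[n]$, the training graph $\cG_i$ has $g_i$ nodes, a shift operator $\bS_i$, a signal $\bx_i\in\R^{g_i}$, a label $y_i$ and an embedding $\bz_i\in\R^d$. The embeddings are the rows of $\bZ$, and the dataset is $\cD=(\bZ,\mathbf{y})$. Given a convex, twice differentiable loss $\ell_i(a)=\ell(a,y_i)$ and $\lambda>0$, the trained model $\bw^\star$ is the minimizer of
\[
\cL(\bw,\cD)=\sum_{i=1}^n \ell_i(\ip{\bw}{\bz_i})+\frac{\lambda n}{2}\|\bw\|^2 .
\]

\textbf{Graph embedding via GST.} Consider a graph with $g$ nodes and shift operator $\bS$, before or after a removal. Its wavelet matrices $\bW_j=h_j(\bS)$ form a frame. We need only the upper frame bound
\begin{equation}\label{eq:frame}
\sum_{j=1}^J\|\bW_j\bx\|^2\le B^2\|\bx\|^2\qquad(\bx\in\R^g).
\end{equation}
Let $U\bx=\frac1g\sum_{u}[\bx]_u$ be the mean of $\bx$. Let $\rho$ be the entrywise absolute value, or any other $1$-Lipschitz activation with $\rho(0)=0$. Starting from the empty vector $\Phi_0(\bx)$, define
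\begin{equation}\label{eq:gst}
\Phi_{k+1}(\bx)=\bigl(U\bx,\ \Phi_k(\rho(\bW_1\bx)),\ \dots,\ \Phi_k(\rho(\bW_J\bx))\bigr).
\end{equation}
The GST with $L$ layers is $\Phi(\bS,\bx)=\Phi_L(\bx)$. It lists the usual $d=\sum_{l=0}^{L-1}J^l$ scattering coefficients in depth-first order; the order affects none of the norms below. We set $\bz_i=\Phi(\bS_i,\bx_i)$ and
\[
F_k^2=\sum_{l=0}^{k-1}B^{2l},\qquad F=F_L .
\]

\textbf{Removal requests.} A \emph{feature removal} sets one entry of a signal to zero. A \emph{node removal} also deletes the incident edges; our proofs apply whether the isolated node is then kept or discarded. The affected graphs are embedded again. We write $\bx_i'$, $\bz_i'$, $\bZ'$ and $\cD'$ for the updated objects. There are still $n$ examples, and $\bz_i'=\bz_i$ for every unaffected graph.

\section{Unlearning Graph Classifiers}\label{sec:main}
The mechanism of~\cite{pcm} returns $\bw'=\bw^\star+\bv$, where
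\[
\bv=\bH^{-1}\Delta,\qquad
\bH=\nabla^2\cL(\bw^\star,\cD'),\qquad
\Delta=\nabla\cL(\bw^\star,\cD)-\nabla\cL(\bw^\star,\cD').
\]
The residual $\nabla\cL(\bw',\cD')$ vanishes exactly when $\bw'$ is the retrained model. In the framework of~\cite{guo}, its norm sets the amount of noise needed to certify a removal. We work under the hypotheses of~\cite[Assumption 4.2]{pcm}.

\begin{assumption}\label{asp}
For every $i\in[n]$, $\bw\in\R^d$ and $\bz\in\{\bz_i,\bz_i'\}$:
1)~$\|\ell_i'(\ip{\bw}{\bz})\,\bz\|\le C_1$;
2)~$|\ell_i'(\ip{\bw}{\bz})|\le C_2$;
3)~$\ell_i'$ is $\gamma_1$-Lipschitz;
4)~$\ell_i''$ is $\gamma_2$-Lipschitz;
5)~all entries of $\bx_i$ lie in $[-1,1]$.
\end{assumption}

We have made explicit that 1) and 2) cover the updated embedding, as they do in~\cite[Appendix A]{pcm}. Throughout, let
\[
K=\frac{\gamma_1C_1F^2+\lambda C_2F}{\lambda}.
\]

\begin{theorem}\label{thm:feature}
Under Assumption~\ref{asp}, if the feature of one node of $\cG_n$ is removed, then
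\begin{equation}\label{eq:main}
\|\nabla\cL(\bw',\cD')\|\le\frac{\gamma_2F^3}{2\lambda^2n}\,
\min\Bigl\{4C_1^2,\ \frac{K^2}{g_n}\Bigr\}.
\end{equation}
\end{theorem}

Theorem 4.3 of~\cite{pcm} is the same statement without the $2$ in the denominator. Appendix~\ref{app:main} gives the proof. In outline, the Newton step moves the prediction on the $i$-th graph by some amount $t_i$. It accounts exactly for the regularizer and for the part of the gradient that is linear in $t_i$. Each graph therefore leaves an error of at most $\gamma_2Ft_i^2/2$, and each $t_i$ is of order $\|\Delta\|/n$.

The first term of the minimum does not depend on how the graph was changed. This gives~\cite[Theorem 4.4]{pcm}, again with half the bound.

\begin{theorem}\label{thm:node}
Under Assumption~\ref{asp}, if one node of $\cG_n$ is removed, then
\[
\|\nabla\cL(\bw',\cD')\|\le\frac{2\gamma_2C_1^2F^3}{\lambda^2n}.
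\]
\end{theorem}

\textbf{Batch removal.} When one step serves several requests, their contributions to $\Delta$ add up. Theorem~\ref{thm:node} and the next corollary are proved in Appendix~\ref{app:batch}.

\begin{corollary}\label{cor:batch}
Let Assumption~\ref{asp} hold. After $m$ simultaneous feature removals in graphs with at least $g$ nodes each,
\[
\|\nabla\cL(\bw',\cD')\|\le\frac{\gamma_2m^2F^3}{2\lambda^2n}\,
\min\Bigl\{4C_1^2,\ \frac{K^2}{g}\Bigr\}.
\]
After $m$ simultaneous node removals, $\|\nabla\cL(\bw',\cD')\|\le 2\gamma_2m^2C_1^2F^3/(\lambda^2n)$.
\end{corollary}

\begin{remark*}
These bounds halve those of~\cite[Corollaries 4.5 and 4.6]{pcm}, where we read $g_n$ as the size of the smallest affected graph.
\end{remark*}

\textbf{Data-dependent bounds.} Stopping the proof before the $t_i$ are estimated gives a bound that can be computed from the update itself (Appendix~\ref{app:data}).

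\begin{theorem}\label{thm:data}
Under Assumption~\ref{asp}, for any batch of feature or node removals,
\[
\|\nabla\cL(\bw',\cD')\|\le\frac{\gamma_2F}{2}\|\bZ'\bv\|^2
\le\frac{\gamma_2F}{2}\|\bZ'\|\,\|\bv\|\,\|\bZ'\bv\|.
\]
\end{theorem}

The last expression is half the bound of~\cite[Theorem 4.7]{pcm}. The middle one takes a single matrix--vector product to evaluate and needs no spectral norm.

\section{Discussion}\label{sec:discuss}
\textbf{Comparison with the original proof.} Table~\ref{tab} shows which parts of the original argument are replaced and which are kept. Dropping the intermediate Hessian also avoids a small gap. The proofs in~\cite{guo,pcm} use a single mean value point for the vector-valued map $\nabla\cL$, and such a point need not exist. For $s\mapsto(s^2,s^3)$ on $[0,1]$, it would have to satisfy both $2\eta=1$ and $3\eta^2=1$. Those proofs can be repaired by averaging Hessians along the step, and in ours the issue does not arise.

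\begin{table}[h]
\centering
\caption{The ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{@{}p{0.56\linewidth}p{0.38\linewidth}@{}}
\toprule
In~\cite{pcm} & Here\\
\midrule
Layerwise energy estimate, and the stability theorem of~\cite{pco} & One induction (Step 1)\\[4pt]
Intermediate Hessian, its operator-norm estimate, and a separate factorization for the data-dependent bound & One scalar integral (Step 2)\\[4pt]
Bounds on $\|\bH^{-1}\|$, $\|\bw^\star\|$ and $\|\Delta\|$ & Kept (Steps 2 and 3)\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The leading constant is optimal.} The following example is not needed for the proofs. Take $L=1$, so that $F=1$ and each embedding is the mean of its signal. Let $\lambda=2/n$. Give the first $n-1$ graphs the label $+1$, the all-ones signal, and a convex loss $\ell_+$ with
\[
\ell_+'(a)=\int_{-\infty}^a\max\{0,\,1-|s-\tfrac12|\}\,ds .
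\]
Give $\cG_n$ the label $-1$, the loss $4a$ and the signal $(-\frac12,1)$, and remove its second feature. Then $z_n=\frac14$ and $z_n'=-\frac14$. Assumption~\ref{asp} holds with $C_1=\gamma_1=\gamma_2=1$ and $C_2=4$. Since $K\ge4$ and $g_n=2$, the right side of~\eqref{eq:main} equals $n/2$. The gradients are
\[
\nabla\cL(w,\cD)=(n-1)\ell_+'(w)+1+2w,\qquad
\nabla\cL(w,\cD')=(n-1)\ell_+'(w)-1+2w .
\]
As $\ell_+'(-\frac12)=\ell_+''(-\frac12)=0$, we get $w^\star=-\frac12$, $H=\Delta=2$ and $w'=\frac12$. The residual is $(n-1)\ell_+'(\frac12)=(n-1)/2$, which is $1-1/n$ times the bound. Hence no smaller absolute constant can replace the factor $1/2$ in~\eqref{eq:main}.

\textbf{Training with noise.} Like the bounds of~\cite{pcm}, ours are stated for the unperturbed loss. For certification one adds a random term $\ip{\mathbf{b}}{\bw}$ to $\cL$~\cite{guo}. The proofs then apply to the perturbed loss with one change: Step~3 gives $\|\bw^\star\|\le(C_1+\|\mathbf{b}\|/n)/\lambda$. Thus $C_1$ becomes $C_1+\|\mathbf{b}\|/n$ inside $K$, and the bounds not involving $K$ stay the same.

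\section{Conclusion}\label{sec:conclusion}
The residual bound for GST classifiers follows from a recursion on the scattering tree, a scalar Taylor remainder and an elementary estimate of the gradient difference. This route needs neither a comparison of Hessians nor an external stability theorem. It yields the worst-case and data-dependent bounds together, and its leading constant cannot be improved.

\appendix

\section{Proof of Theorem~\ref{thm:feature}}\label{app:main}

\textbf{Step 1: the embeddings.} On a fixed graph with $g$ nodes, we claim that all signals $\bx,\tilde\bx$ satisfy
\begin{equation}\label{eq:lip}
\|\Phi_k(\bx)-\Phi_k(\tilde\bx)\|\le F_k\,\|\bx-\tilde\bx\|/\sqrt g .
\end{equation}
For $k=0$ both sides vanish. Assume the claim for $k$. We have $g\,|U(\bx-\tilde\bx)|^2\le\|\bx-\tilde\bx\|^2$ by Cauchy--Schwarz, and $\rho$ is $1$-Lipschitz, so~\eqref{eq:gst} and~\eqref{eq:frame} give
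\[
g\,\|\Phi_{k+1}(\bx)-\Phi_{k+1}(\tilde\bx)\|^2
\le\|\bx-\tilde\bx\|^2+F_k^2\sum_{j}\|\bW_j(\bx-\tilde\bx)\|^2
\le(1+B^2F_k^2)\,\|\bx-\tilde\bx\|^2 .
\]
Since $1+B^2F_k^2=F_{k+1}^2$, the claim follows. Now take $\tilde\bx=\mathbf{0}$. As $\Phi_L(\mathbf{0})=\mathbf{0}$, and a signal with entries in $[-1,1]$ has norm at most $\sqrt g$, we get $\|\bz_i\|,\|\bz_i'\|\le F$ for all $i$.

\medskip\noindent
\textbf{Step 2: the residual.} Put $a_i=\ip{\bw^\star}{\bz_i'}$ and $t_i=\ip{\bv}{\bz_i'}$. By convexity,
\[
\bH=\lambda n\mathbf{I}+\sum_i\ell_i''(a_i)\,\bz_i'(\bz_i')^T\succeq\lambda n\mathbf{I},
\qquad\text{so}\qquad |t_i|\le F\|\bv\|\le\frac{F\|\Delta\|}{\lambda n}.
\]
Since $\nabla\cL(\bw^\star,\cD)=\mathbf{0}$, we have $\nabla\cL(\bw^\star,\cD')+\bH\bv=\mathbf{0}$. Subtract this zero vector from the residual. The regularizer cancels and leaves
\[
\nabla\cL(\bw',\cD')=\sum_i\bigl[\ell_i'(a_i+t_i)-\ell_i'(a_i)-\ell_i''(a_i)\,t_i\bigr]\,\bz_i' .
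\]
The bracket equals $\int_0^{t_i}(\ell_i''(a_i+s)-\ell_i''(a_i))\,ds$, so by condition 4) its absolute value is at most $\gamma_2t_i^2/2$. Therefore
\begin{equation}\label{eq:key}
\|\nabla\cL(\bw',\cD')\|\le\frac{\gamma_2F}{2}\sum_it_i^2\le\frac{\gamma_2F^3}{2\lambda^2n}\,\|\Delta\|^2 .
\end{equation}

\medskip\noindent
\textbf{Step 3: the gradient difference.} Put $p_i=\ell_i'(\ip{\bw^\star}{\bz_i})$ and $q_i=\ell_i'(\ip{\bw^\star}{\bz_i'})$. Then $\Delta=\sum_i\Delta_i$, where
\[
\Delta_i=p_i\bz_i-q_i\bz_i'=p_i(\bz_i-\bz_i')+(p_i-q_i)\bz_i' .
\]
Optimality of $\bw^\star$ means $\lambda n\bw^\star=-\sum_ip_i\bz_i$, so $\|\bw^\star\|\le C_1/\lambda$ by condition 1). Hence $|p_i-q_i|\le(\gamma_1C_1/\lambda)\|\bz_i-\bz_i'\|$ by condition 3). With conditions 1) and 2), the two expressions for $\Delta_i$ give
\begin{equation}\label{eq:delta}
\|\Delta_i\|\le\min\bigl\{2C_1,\ (C_2+\gamma_1C_1F/\lambda)\,\|\bz_i-\bz_i'\|\bigr\}.
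\end{equation}

So far the type of request has played no role. If one feature of $\cG_n$ is removed, then $\Delta=\Delta_n$ and $\|\bx_n-\bx_n'\|\le1$. By~\eqref{eq:lip}, $\|\bz_n-\bz_n'\|\le F/\sqrt{g_n}$, and so $\|\Delta\|\le\min\{2C_1,K/\sqrt{g_n}\}$ by~\eqref{eq:delta}. Substituting into~\eqref{eq:key} proves~\eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:node} and Corollary~\ref{cor:batch}}\label{app:batch}
After $m$ requests of either type, at most $m$ of the $\Delta_i$ are nonzero, so $\|\Delta\|\le2mC_1$ by~\eqref{eq:delta}. Suppose that all requests are feature removals, with $m_i$ of them in $\cG_i$. Then $\|\bx_i-\bx_i'\|\le\sqrt{m_i}\le m_i$, so~\eqref{eq:lip} and~\eqref{eq:delta} also give $\|\Delta\|\le K\sum_im_i/\sqrt{g_i}\le mK/\sqrt g$. Substituting these bounds into~\eqref{eq:key} proves the corollary. Theorem~\ref{thm:node} is the case of one node removal.\qed

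\section{Proof of Theorem~\ref{thm:data}}\label{app:data}
Since $\sum_it_i^2=\|\bZ'\bv\|^2$, the first inequality is the first inequality of~\eqref{eq:key}. The second follows from $\|\bZ'\bv\|\le\|\bZ'\|\,\|\bv\|$.\qed

\end{document}
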